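\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Analysis of Inexact Line Search via Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case iteration complexity of noisy gradient descent with Armijo-terminated line search on smooth, strongly convex functions. Let $\kappa$ be the condition number, $\delta$ the relative gradient error, $\epsilon$ the sufficient decrease parameter and $\eta$ the backtracking factor. For $\epsilon(1+\delta)\le 3/4$ and $\kappa$ above a universal constant, the number of iterations per digit of accuracy is, up to universal constants,
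\[
\frac{\kappa}{1-\delta}\left(\eta+\frac{\delta^2}{\epsilon}+\frac{1}{\epsilon\log^3\kappa}\right).
\]
The sum-of-squares analysis of Tan, Varvitsiotis and Tan gives order $\kappa\eta/\epsilon$ at best. For exact gradients, fixed parameters and $\kappa\to\infty$, we improve their rate $1-4\epsilon(1-\epsilon)/(\eta\kappa)$ to $1-(4-o(1))(1-\epsilon)/(\eta\kappa)$. When $\epsilon$ is small, no one-step bound on function values can give this rate. Our proof follows the distances from the iterates to sublevel sets over many time scales. We also obtain matching bounds for the Wolfe conditions with exact gradients.
\end{abstract}

\section{Introduction}

Inexact line searches allow gradient descent (GD) to run without knowledge of the smoothness constant. They accept a step if it achieves a fraction $\epsilon$ of the decrease predicted by the linear model. Values such as $\epsilon=10^{-4}$ are customary \cite{NW}, although the standard complexity bounds are proportional to $1/\epsilon$. In this work we determine how much of this dependence is real.

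Let $0<\mu<L$ and $\kappa=L/\mu$, and let $\F(\R^n)$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\R^n$. For $f$ in this class, with minimum value $f_*$, we study the iteration
\begin{equation}\label{eq:noise}
\bx_{k+1}=\bx_k+\gamma_k\bd_k,\qquad \gamma_k>0,\qquad \norm{\bd_k+\bg_k}\le\delta\norm{\bg_k},
\end{equation}
where $\bg_k=\nabla f(\bx_k)$ and $\delta\in[0,1)$. Write $f_k=f(\bx_k)$. As in \cite{TVT}, the \emph{Armijo-terminated line search} with parameters $\epsilon>0$ and $\eta>1$ may return any $\gamma_k$ such that
\begin{align}
f(\bx_k+\gamma_k\bd_k)&\le f_k-\epsilon\gamma_k\norm{\bd_k}^2,\label{eq:A1}\\
f(\bx_k+\eta\gamma_k\bd_k)&\ge f_k-\epsilon\eta\gamma_k\norm{\bd_k}^2.\label{eq:A2}
\end{align}
The worst-case performance over $N$ steps is
\begin{equation}\label{eq:W}
W_N=\sup\left\{\frac{f_N-f_*}{f_0-f_*}:\ n\ge1,\ f\in\F(\R^n),\ f_0>f_*,\ \text{\eqref{eq:noise}--\eqref{eq:A2} hold for }k<N\right\}.
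\end{equation}
It depends on $\mu$ and $L$ only through $\kappa$. Since $W_{N+N'}\le W_NW_{N'}$, the \emph{long-run rate} $t_\infty=\lim_N W_N^{1/N}$ exists, and $W_N\ge t_\infty^N$ for all $N$. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\subsection{Related Work}

\paragraph{Inexact Line Search.}
The closest work is that of Tan, Varvitsiotis and Tan \cite{TVT}. They introduced a sum-of-squares (SOS) hierarchy for bounding one-step contraction factors, and used its first level to prove
\begin{equation}\label{eq:TVT}
W_1\le1-\frac{4\epsilon(1-\delta)^2}{\eta\kappa}\left(\frac{1-\delta}{(1+\delta)^2}-\epsilon\right)
\qquad\text{for }\ \epsilon<\frac{1-\delta}{(1+\delta)^2}.
\end{equation}
For the Wolfe conditions they obtained the factor $1-2c_1(1-c_2)/\kappa$. Later work has studied other searches \cite{FR,CLW}, other noisy oracles \cite{BCS}, and adaptation to local smoothness \cite{VB,FMVS}. The bounds we know of for \eqref{eq:A1}--\eqref{eq:A2} on $\F$ either assume $\epsilon\ge1/2$ or keep the factor $1/\epsilon$. For example, \cite[Theorem~10]{FMVS} gives order $\kappa\eta/\epsilon$ on this class.

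\paragraph{Performance Estimation.}
Problem \eqref{eq:W} is a performance estimation problem in the sense of Drori and Teboulle \cite{DT}. For \emph{exact} line search, de Klerk, Glineur and Taylor \cite{dKGT} found the tight rate $((\hat\kappa-1)/(\hat\kappa+1))^2$, where $\hat\kappa=\kappa(1+\delta)/(1-\delta)$. Fixed steps with relative error are treated in \cite{UV,VG}. Our lower bounds use the interpolation theorem of \cite{THG}, and the view of relative error as a change of metric taken in \cite{UV}.

\paragraph{Last Iterates and Recursive Schedules.}
Comparing the iterates with a moving reference point is an idea from the last-iterate analysis of subgradient methods \cite{SZ,ZG}. Our Lemma~\ref{lem:level} is a sublevel-set form of the argument of Zamani and Glineur \cite[Lemma~2.1]{ZG}. Our main example opens a new coordinate at each step, as do the examples in \cite{HLPR,ZG}. Its step sizes are a variant of the restart sequence of Luby, Sinclair and Zuckerman \cite{LSZ}. Related recursive schedules are used in \cite{AP} to accelerate GD.

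\subsection{Summary of Results}

With the convention $\epsilon/0=\infty$, set
\begin{equation}\label{eq:R}
\beta=1-\epsilon(1+\delta),\qquad
\omega=\min\left\{\frac1\eta,\ \frac{\epsilon}{\delta^2},\ \epsilon\log^3(2\kappa)\right\},\qquad
R=\frac{(1-\delta)\,\omega}{\kappa}.
\end{equation}
Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:wolfe} give the following bounds.

\medskip
\noindent\emph{Noisy GD with the Armijo rule:}
\[
(1-CR)_+^N\ \le\ W_N\ \le\ 2\exp(-c\beta RN)\qquad\text{for all }N\ge1.
\]
The upper bound holds whenever $\beta>0$, which is the exact range in which an acceptable step always exists. The lower bound also assumes $\epsilon\le3/4$.

\medskip
\noindent\emph{Noiseless GD with the Armijo rule, for fixed $\epsilon\in(0,1)$ and $\eta>1$:}
\[
t_\infty\le1-\frac{(4-o(1))(1-\epsilon)}{\eta\kappa}\qquad\text{as }\kappa\to\infty.
\]
This removes the leading factor $\epsilon$ from \eqref{eq:TVT}.

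\medskip
\noindent\emph{Noiseless GD with the Wolfe conditions:} the two-sided bound holds with both $R$ and $\beta R$ replaced by $\min\{1-c_2,\,c_1\log^3(2\kappa)\}/\kappa$, the lower bound for $c_1\le3/4$.

\medskip
Our universal constants are large. We therefore also give an explicit one-step bound, Proposition~\ref{prop:one}, which is strictly better than \eqref{eq:TVT} for all parameter values.

\paragraph{Paper Organization.}
Section~\ref{sec:approach} proves a multi-step bound for methods with sufficient decrease. Section~\ref{sec:bounds} applies it to the two line searches and constructs the matching examples. Section~\ref{sec:conc} lists open questions.

\section{Description of the Method}\label{sec:approach}

\subsection{Background on Smooth Strongly Convex Functions}

Every $f\in\F(\R^n)$ satisfies the standard inequalities
\begin{equation}\label{eq:basic}
f(\bz)\le f(\bx)+\nabla f(\bx)^\top(\bz-\bx)+\frac L2\norm{\bz-\bx}^2,\qquad
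\norm{\nabla f(\bx)}^2\ge2\mu(f(\bx)-f_*).
\end{equation}
We also need the following result of Taylor, Hendrickx and Glineur.

\begin{theorem}[\cite{THG}]\label{thm:interp}
Given finitely many triples $(\bx_i,f_i,\bg_i)$, some $f\in\F(\R^n)$ has $f(\bx_i)=f_i$ and $\nabla f(\bx_i)=\bg_i$ for all $i$ if and only if, for all $i$ and $j$,
\[
f_j-f_i+\bg_i^\top(\bx_i-\bx_j)\ge\frac\mu2\norm{\bx_i-\bx_j}^2+\frac{\norm{\bg_i-\bg_j-\mu(\bx_i-\bx_j)}^2}{2(L-\mu)}.
\]
\end{theorem}

If $L\ge3\mu$, the right-hand side is at most $\mu\norm{\bx_i-\bx_j}^2+\frac2L\norm{\bg_i-\bg_j}^2$.

\subsection{Algorithm Analysis Using Sublevel Sets}

A step that barely decreases $f$ still moves towards sufficiently deep sublevel sets. To measure this, define for $f_*<\ell<f(\bx)$
\[
u(\bx,\ell)=\left(\frac{\operatorname{dist}(\bx,\{f\le\ell\})}{f(\bx)-\ell}\right)^2.
\]

\begin{lemma}\label{lem:level}
Let $f\in\F(\R^n)$ and $f_*<\ell<f(\bx)$, and suppose that $\norm{\nabla f}\ge1$ wherever $f=\ell$.
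\begin{enumerate}
\item[(a)] We have $u(\bx,\ell')\le u(\bx,\ell)\le1$ for $\ell\le\ell'<f(\bx)$.
\item[(b)] Let $\bx^+=\bx+\gamma\bd$ with $\gamma>0$ and $\ell<f(\bx^+)\le f(\bx)$. With $H=f(\bx)-\ell$ and $D=f(\bx)-f(\bx^+)$,
\[
u(\bx^+,\ell)\le u(\bx,\ell)-\frac{2\left(\gamma-\gamma\norm{\bd+\nabla f(\bx)}-D\right)}{H}+\frac{\gamma^2\norm{\bd}^2}{H^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bz$ be the projection of $\bx$ onto $\{f\le\ell\}$. Then $f(\bz)=\ell$, and $\bx-\bz$ is a positive multiple of $\nabla f(\bz)$. By convexity,
\[
H=f(\bx)-\ell\ge\nabla f(\bz)^\top(\bx-\bz)\ge\norm{\bx-\bz},
\]
so $u(\bx,\ell)\le1$. The point $\bx+\frac{f(\bx)-\ell'}{H}(\bz-\bx)$ lies in $\{f\le\ell'\}$, which completes (a).

Convexity also gives $\nabla f(\bx)^\top(\bx-\bz)\ge H$. Hence
\[
u(\bx^+,\ell)(H-D)^2\le\norm{\bx^+-\bz}^2\le\norm{\bx-\bz}^2-2\gamma H+2\gamma H\norm{\bd+\nabla f(\bx)}+\gamma^2\norm{\bd}^2.
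\]
Since $u(\bx^+,\ell)\le1$, the left-hand side is at least $u(\bx^+,\ell)H^2-2DH$. Dividing by $H^2$ proves (b).
\end{proof}

\subsection{Averaging over Time Scales}

The last term in Lemma~\ref{lem:level}(b) is harmful on time intervals that are dominated by a few long steps. The next lemma bounds the proportion of such intervals.

Let $K\ge1$ and $M=4^K$. Consider numbers $a_k\ge1$ and $E_k\ge0$ indexed by the cycle $\Z/M\Z$, with means $\bar a$ and $\bar E$. For an arc $I$ of consecutive indices, put
\[
A_I=\sum_{k\in I}a_k,\qquad S_I=\sum_{k\in I}a_kE_k,
\]
and let $I^-$ be the first half of $I$. A \emph{random arc} has uniform position and length $2^j$, with $j$ uniform in $\{1,\dots,K\}$.

\begin{lemma}\label{lem:arcs}
For a random arc $I$ and every $\tau>0$,
\[
\Pr(A_I>4A_{I^-})\le\frac{7\log\bar a}{K},\qquad
\Pr(S_I>\tau^2A_I^2)\le\frac{8\sqrt{\bar E}}{\tau K}.
\]
\end{lemma}

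\begin{proof}
Let $\Phi_j$ be the mean of $\log(A_I/|I|)$ over arcs of length $2^j$. Then $\Phi_0\ge0$, and $\Phi_K\le\log\bar a$ by Jensen's inequality. With $p_I=A_{I^-}/A_I$, the increment $\Phi_j-\Phi_{j-1}$ is the mean of $-\frac12\log(4p_I(1-p_I))$ over arcs of length $2^j$. This quantity is nonnegative, and it exceeds $\frac12\log\frac43>\frac17$ when $p_I<\frac14$. Summing over $j$ proves the first bound.

For the second bound we use the Hardy--Littlewood covering argument. Let $v_k\le1$ be the maximum of $|I|/A_I$ over arcs $I\ni k$ of lengths $2,4,\dots,2^K$. The set $\{k:v_k>s\}$ is a union of arcs with $A_I<|I|/s$, and a minimal subcover contains each index at most twice. Therefore
\[
\sum_ka_kv_k^2=\int_0^12s\sum_{k:\,v_k>s}a_k\,ds\le\int_0^12s\cdot\frac{2M}{s}\,ds=4M.
\]
Put $y_k=v_k\sqrt{a_kE_k}/\tau$. If $S_I>\tau^2A_I^2$, then $\sum_{k\in I}\min\{1,y_k^2/|I|^2\}\ge1$. Each index lies in $2^j$ arcs of length $2^j$, so
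\[
\Pr(S_I>\tau^2A_I^2)\le\frac1{KM}\sum_k\sum_j\min\{2^j,y_k^22^{-j}\}\le\frac4{KM}\sum_ky_k.
\]
By Cauchy--Schwarz, $\sum_ky_k\le2M\sqrt{\bar E}/\tau$.
\end{proof}

\subsection{A Multi-Step Bound under Sufficient Decrease}

Write $D_k=f_k-f_{k+1}$. In addition to \eqref{eq:A1}, we assume that for some $h>0$ and $\Lambda\ge0$,
\begin{equation}\label{eq:short}
(h-\gamma_k)\norm{\bg_k}^2\le\Lambda D_k\qquad\text{for all }k.
\end{equation}
If all step sizes are at least $h$, this holds with $\Lambda=0$. No upper bound on the step sizes is assumed.

\begin{theorem}\label{thm:general}
For each $\theta\in(0,1/8)$ there is $q_0>0$, depending only on $\theta$, with the following property. Let $f\in\F(\R^n)$, $\delta\le1/2$ and $q=2\mu h\le q_0$. If the iterates satisfy \eqref{eq:noise}, \eqref{eq:A1} and \eqref{eq:short}, then for all $N$,
\[
f_N-f_*\le2\exp\left(-\frac{(1-8\theta)qN}{Z}\right)(f_0-f_*),\qquad
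Z=1+\Lambda+\frac{7000}{\theta^6\epsilon}\left(\delta^2+\frac1{\log^3(1/q)}\right).
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor\frac13\log_2(1/q)\rfloor$ and $M=4^K\le q^{-2/3}$. Whenever we take $q$ small below, the threshold depends only on $\theta$. Assume $f_*=0<f_0$. It suffices to show
\begin{equation}\label{eq:epoch}
f_M\le\left(1-(1-8\theta)qM/Z\right)f_0.
\end{equation}
Indeed, we can apply this to consecutive groups of $M$ steps. As $f_k$ is nonincreasing, the last incomplete group costs a factor of at most $e^{qM}\le2$.

\emph{Step 1: normalization.}
Replace $f(\bx)$ by $f(sh\bx)/(s^2h)$, where $s^2=2\mu(1-\theta)f_0$. This divides gradients and directions by $s$ and step sizes by $h$, and it preserves the hypotheses. We may thus assume
\[
h=1,\qquad f_0=\frac1{(1-\theta)q}\ge\frac{1+\theta}{q},\qquad\norm{\nabla f}^2\ge qf.
\]
Lemma~\ref{lem:level} then applies to every level $\ell\ge1/q$.

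For $0\le k<M$, let $a_k=\max\{1,\gamma_k\}$ and $E_k=\gamma_k\norm{\bd_k}^2\le D_k/\epsilon$. Bars denote means over these indices. Inequality \eqref{eq:epoch} follows from
\begin{equation}\label{eq:goal}
Z\bar D\ge1-7\theta,
\end{equation}
so we may assume $Z\bar D\le1$. For small $q$ we then have $f_k\ge f_0-M\ge1/q$ for $k\le M$. Hence $\norm{\bg_k}\ge1$, $\norm{\bd_k}\ge1/2$ and $a_k\le1+4E_k$. Using $\log(1/q)\le3K$, we get
\begin{equation}\label{eq:means}
\bar D\le1,\qquad\bar E\le\frac1{\epsilon Z}\le\frac{\theta^6K^3}{256},\qquad\bar a\le1+K^3.
\end{equation}

Condition \eqref{eq:short} gives $\gamma_k\ge a_k-\Lambda D_k$. Also,
\[
\gamma_k\norm{\bd_k+\bg_k}\le2\delta\gamma_k\norm{\bd_k}\le\theta\gamma_k+\delta^2E_k/\theta.
\]
So for $1/q\le\ell<f_{k+1}$, Lemma~\ref{lem:level}(b) yields
\begin{equation}\label{eq:step}
u(\bx_{k+1},\ell)\le u(\bx_k,\ell)-\frac{2(1-\theta)a_k}{f_k-\ell}+\frac{2ZD_k}{f_k-\ell}+\frac{a_kE_k}{(f_k-\ell)^2}.
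\end{equation}

\emph{Step 2: one level for each time scale.}
Put $\alpha=\theta K$ and $D_I=\sum_{k\in I}D_k$. Fix $m\in\{2^K,\dots,M\}$, and define for $0\le j\le K$
\[
I_j=[m-2^j,m),\qquad\ell_j=f_m-\alpha2^j-\sqrt{KS_{I_j}},\qquad H_j=\alpha2^j+\sqrt{KS_{I_j}}+D_{I_j}.
\]
The levels $\ell_j$ decrease with $j$. Since $S_{I_j}\le M^2\bar a\bar E$, \eqref{eq:means} gives $f_0-\ell_j\le CK^4M\le\theta/q$ for small $q$. Thus $\ell_j\ge1/q$, and $U_j=u(\bx_{m-2^j},\ell_j)$ lies in $[0,1]$.

For $k\in I_j$ we have $\alpha2^j+\sqrt{KS_{I_j}}\le f_k-\ell_j\le H_j$. Sum \eqref{eq:step} with $\ell=\ell_j$ over $k\in I_j^-$, and then raise the level to $\ell_{j-1}$ by Lemma~\ref{lem:level}(a). This gives
\[
U_{j-1}\le U_j-\frac{2(1-\theta)A_{I_j^-}}{H_j}+\frac Z\alpha\cdot\frac{D_{I_j^-}}{|I_j^-|}+\frac1K.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:chain}
\sum_{j=1}^K\frac{2(1-\theta)A_{I_j^-}}{H_j}\le2+\frac Z\alpha\sum_{j=1}^K\frac{D_{I_j^-}}{|I_j^-|}.
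\end{equation}

\emph{Step 3: averaging over $m$.}
Let $\tau=\theta^2\sqrt K/2$, and call an arc $I$ \emph{good} if
\[
A_I\le4A_{I^-},\qquad S_I\le\tau^2A_I^2,\qquad D_I\le\theta\alpha|I|.
\]
If $I_j$ is good, then $\sqrt{KS_{I_j}}\le2\theta\alpha A_{I_j^-}$. Together with $2^j\le2A_{I_j^-}$, this gives $H_j\le2\alpha(1+2\theta)A_{I_j^-}$. The $j$th term on the left of \eqref{eq:chain} is then at least $(1-3\theta)/\alpha$.

By Lemma~\ref{lem:arcs}, Markov's inequality and \eqref{eq:means}, the probability that a random arc is not good, or does not arise from any $m\in\{2^K,\dots,M\}$, is at most
\[
\frac{7\log(1+K^3)}{K}+\theta+\frac1{\theta^2K}+2^{-K}.
\]
This is at most $2\theta$ for small $q$. Multiply \eqref{eq:chain} by $\alpha/(KM)$ and sum over $m$. The mean of $D_{I^-}/|I^-|$ over all arcs is $\bar D$, so
\[
(1-3\theta)(1-2\theta)\le2\theta+Z\bar D.
\]
This implies \eqref{eq:goal}.
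\end{proof}

\section{Using Sublevel Sets to Obtain Sharp Convergence Bounds}\label{sec:bounds}

We first record some consequences of \eqref{eq:noise}. Suppose $\bg_k\ne0$, since otherwise the method stays at the minimizer. Put $\chi=-\bg_k^\top\bd_k/\norm{\bd_k}^2$. Then
\begin{equation}\label{eq:chi}
\chi\norm{\bd_k}^2\ge(1-\delta)\norm{\bg_k}^2,\qquad
\chi^2\norm{\bd_k}^2\ge(1-\delta^2)\norm{\bg_k}^2,\qquad
\chi\ge\frac1{1+\delta}.
\end{equation}
The first inequality follows from Cauchy--Schwarz. Squaring \eqref{eq:noise} gives
\[
(2\chi-1)\norm{\bd_k}^2\ge(1-\delta^2)\norm{\bg_k}^2\ge(1-\delta^2)\chi^2\norm{\bd_k}^2.
\]
Since $\chi^2\ge2\chi-1$, the second inequality follows. Comparing the outer terms gives $(1-\chi)^2\le\delta^2\chi^2$, and hence the third. Finally, \eqref{eq:basic} shows that for all $\gamma>0$,
\begin{equation}\label{eq:descent}
f_k-f(\bx_k+\gamma\bd_k)\ge\gamma(\chi-L\gamma/2)\norm{\bd_k}^2.
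\end{equation}

\subsection{The Armijo Rule}

By convexity, equality in \eqref{eq:A1} implies \eqref{eq:A2} for every $\eta>1$. If $\beta>0$, then $\chi-\epsilon\ge\beta\chi>0$, and strong convexity ensures that some $\gamma_k>0$ gives this equality. If $\beta\le0$, no positive step along $\bd_k=-(1+\delta)\bg_k$ satisfies \eqref{eq:A1}. So we assume $\beta>0$. Combining \eqref{eq:A2} with \eqref{eq:descent} gives
\begin{equation}\label{eq:gmin}
\gamma_k\ge\frac{2(\chi-\epsilon)}{\eta L}\ge\frac{2\beta\chi}{\eta L}.
\end{equation}

\begin{proposition}\label{prop:one}
If $\beta>0$, then
\[
W_1\le1-\frac{4\beta(1-\delta)}{\kappa}\min\left\{\epsilon,\frac{\eta-1+\epsilon}{\eta^2}\right\}
\le1-\frac{2\beta(1-\delta)}{\kappa}\min\left\{\epsilon,\frac1\eta\right\}.
\]
\end{proposition}

\begin{proof}
Let $y=L\gamma_k/2\ge(\chi-\epsilon)/\eta$. By \eqref{eq:A1} and \eqref{eq:descent}, $D_k\ge\frac2L\norm{\bd_k}^2\,y\max\{\epsilon,\chi-y\}$. As a function of $y$, this bound is concave on $[0,\chi-\epsilon]$ and increasing afterwards. Evaluating it at $\chi-\epsilon$ and $(\chi-\epsilon)/\eta$ gives
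\[
D_k\ge\frac{2\beta\chi\norm{\bd_k}^2}{L}\min\left\{\epsilon,\frac{\chi(\eta-1)+\epsilon}{\eta^2}\right\}.
\]
Now \eqref{eq:chi} and \eqref{eq:basic} give the first inequality. For the second, $(\eta-1+\epsilon)/\eta^2$ exceeds $\epsilon/\eta\ge\epsilon/2$ if $\eta\le2$, and exceeds $1/(2\eta)$ if $\eta>2$.
\end{proof}

The first minimum exceeds $\epsilon/\eta$, and $\beta\ge\frac{1-\delta}{(1+\delta)^2}-\epsilon$. Thus Proposition~\ref{prop:one} is strictly better than \eqref{eq:TVT}. The main gain comes from considering many steps together.

\begin{theorem}\label{thm:upper}
For all $\kappa>1$, $\delta\in[0,1)$, $\eta>1$, $0<\epsilon<1/(1+\delta)$ and $N\ge1$,
\[
W_N\le2\exp(-c\beta RN).
\]
Moreover, for $\delta=0$ and fixed $\epsilon$ and $\eta$,
\begin{equation}\label{eq:limit}
\liminf_{\kappa\to\infty}\ \kappa(1-t_\infty)\ge\frac{4(1-\epsilon)}{\eta}.
\end{equation}
\end{theorem}

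\begin{proof}
Take $\theta=1/16$ in Theorem~\ref{thm:general}, and let $\kappa_1=\max\{2,1/q_0\}$. If $\delta>1/2$ or $\kappa<\kappa_1$, then $\omega\le C\min\{\epsilon,1/\eta\}$, and Proposition~\ref{prop:one} gives the first claim.

Otherwise take $h=1/(2L)$, so that $q=1/\kappa$. If $\gamma_k<h$, then \eqref{eq:chi}--\eqref{eq:gmin} give
\[
D_k\ge\frac{\gamma_k\chi}{2}\norm{\bd_k}^2\ge\frac{\beta\chi^2}{\eta L}\norm{\bd_k}^2\ge\frac{3\beta}{4\eta L}\norm{\bg_k}^2.
\]
Hence \eqref{eq:short} holds with $\Lambda=\eta/\beta$. Then $Z\le C/(\beta\omega)$, and Theorem~\ref{thm:general} gives the first claim.

For \eqref{eq:limit}, \eqref{eq:gmin} allows us to take $h=2(1-\epsilon)/(\eta L)$ and $\Lambda=0$. For each fixed $\theta$ we have $Z\to1$ as $\kappa\to\infty$. The limit inferior is therefore at least $4(1-8\theta)(1-\epsilon)/\eta$. Let $\theta\to0$.
\end{proof}

As $\epsilon\to0$ and $\eta\to1$, the constant in \eqref{eq:limit} tends to $4$, which is the constant for exact line search \cite{dKGT}. The corresponding constant in \eqref{eq:TVT} tends to $0$.

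For small $\epsilon$, \eqref{eq:limit} cannot follow from a bound on $W_1$. Take $f(y,z)=\frac12(\mu y^2+Lz^2)$ and $\bg_0=-\bd_0=(1,1)$. The step $\gamma_0=4(1-\epsilon)/(L+\mu)$ gives equality in \eqref{eq:A1}, and so
\[
W_1\ge1-\frac{16\epsilon(1-\epsilon)\kappa}{(1+\kappa)^2}.
\]
Consequently, for $\epsilon<1/(4\eta)$, no level of the one-step SOS hierarchy for function values certifies \eqref{eq:limit}.

\subsection{Tightness for the Armijo Rule}

We give one example for each term in the definition of $\omega$. The first two are quadratics in the plane. In both, $\bd_k$ is the orthogonal projection of $-\bg_k$ onto the line spanned by $\bx_{k+1}-\bx_k$, so that
\begin{equation}\label{eq:proj}
\gamma_k\norm{\bd_k}^2=\bg_k^\top(\bx_k-\bx_{k+1}).
\end{equation}

\begin{proposition}\label{prop:quad}
\textup{(a)} If $\epsilon\le3/4$, then $t_\infty\ge1-C(1-\delta)/(\eta\kappa)$.

\noindent\textup{(b)} If $\epsilon\le\delta^2/4$, then $t_\infty\ge1-16\epsilon(1-\delta^2)/(\delta^2\kappa)$.
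\end{proposition}

\begin{proof}
Let $f(y,z)=\frac12(y^2/\kappa+z^2)$.

(a) Put $P=\operatorname{diag}(1-\delta,1+\delta)$ and $\hat f(\bw)=f(P^{1/2}\bw)$. A noiseless gradient step for $\hat f$ moves $\bx=P^{1/2}\bw$ along $-P\bg$. The projected direction satisfies $\norm{\bd+\bg}\le\norm{P\bg-\bg}=\delta\norm{\bg}$. By \eqref{eq:proj}, the Armijo conditions for $f$ and $\hat f$ coincide. After scaling, it therefore suffices to find a noiseless run with rate at least $1-C\sigma/\eta$ on
\[
\tfrac12(\sigma y^2+z^2),\qquad\sigma=\frac{1-\delta}{(1+\delta)\kappa}.
\]
With $r=|z|/|\sigma y|$, the acceptable steps form the interval $[\Gamma(r)/\eta,\Gamma(r)]$, where
\[
\Gamma(r)=2(1-\epsilon)\frac{1+r^2}{\sigma+r^2}\ge\frac12.
\]
A step $\gamma$ multiplies $r$ by $|1-\gamma|/|1-\sigma\gamma|$. There are three cases.

If $\sigma>1/12$, start on the $z$-axis and use $\gamma=2(1-\epsilon)/\eta$. The rate is $(1-\gamma)^2\ge1-48\sigma/\eta$.

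Suppose $\sigma\le1/12$ and $\eta\le200$. If $\epsilon\le\sigma$, the step $2(1-\epsilon)$ on the $z$-axis has rate $(1-2\epsilon)^2\ge1-4\sigma$. If $\epsilon>\sigma$, there is by continuity an $r$ with $\Gamma(r)=2/(1+\sigma)$. This step preserves $r$ and has rate $((1-\sigma)/(1+\sigma))^2\ge1-4\sigma$.

Suppose $\sigma\le1/12$ and $\eta>200$. Start at $r_0=12^{-1/2}$. Use $\gamma=100/\eta$ when $r>r_0$, and $\gamma=3$ when $r\le r_0$. The short step multiplies $r$ by a number in $[1-100/\eta,1]$, and the long step by a number in $[2,3]$. So $r$ stays in $[r_0/2,3r_0]$, where $\Gamma(r)\le98$. Also, $\Gamma(r)\ge3$ when $r\le r_0$. Hence all these steps are acceptable. If $N'$ of the first $N$ steps are long, then $2^{N'}e^{-200N/\eta}\le3$, so $\sum_{k<N}\gamma_k\le C(1+N/\eta)$. The claim follows from $|y_N|\ge|y_0|\exp(-2\sigma\sum_{k<N}\gamma_k)$.

(b) Let $p=\delta/\sqrt{1-\delta^2}$ and $\bx_0=(\kappa p,1)$, so that $\bg_0=(p,1)$. For $s\in(0,1)$, put $\rho=(1-s)/(1+s)$ and $\bx_1=\rho(\kappa p,-1)$. Then $\bx_0-\bx_1=(1+\rho)(s\kappa p,1)$. By \eqref{eq:proj}, equality in \eqref{eq:A1} reads
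\[
\frac{s}{1+s}(1+\kappa p^2)=\epsilon(1+s\kappa p^2).
\]
The left side is smaller at $s=0$. At $s_1=4\epsilon/(\kappa p^2)\le1/\kappa$, the left side exceeds $2\epsilon$ and the right side does not. So there is a solution $s\in(0,s_1)$. Since $s\kappa\le1$, the angle between $\bx_0-\bx_1$ and $\bg_0$ is at most $\arctan p=\arcsin\delta$, and \eqref{eq:noise} holds. By symmetry and homogeneity, the step can be repeated indefinitely. Its rate is $\rho^2\ge1-4s_1$.
\end{proof}

The third example shows that the power $3$ of the logarithm is correct. It uses step sizes on about $\log\kappa$ different scales.

\begin{proposition}\label{prop:log}
There are universal constants $c_0,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$ and $\epsilon\log^3(2\kappa)\le c_0$, then
\[
t_\infty\ge1-C\epsilon\log^3(2\kappa)/\kappa.
\]
The runs that prove this have $\bd_k=-\bg_k$, equality in \eqref{eq:A1}, and $\bg_{k+1}^\top\bg_k<0$.
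\end{proposition}

\begin{proof}
Let $K\ge2$ be an integer, and let $G$ be the power of two with $K2^K\le G<2K2^K$. Let $\theta\le2^{-10}$ be a positive universal constant, to be fixed below. Until it is fixed, $c$ and $C$ do not depend on it. Put
\[
a=\frac{\theta}{K^2},\qquad\lambda=\frac{Ka^2}{G},\qquad\nu=\frac{\epsilon}{\theta G}.
\]
We assume $\epsilon K^3\le\theta^3/4$, which is equivalent to $\nu\le\lambda/4$.

\emph{Step 1: the step sizes.}
Let $B_0$ be a list of $K$ ones, and let $B_r=(B_{r-1},B_{r-1},2^r)$. The sum of $B_r$ is $2^r(K+r)$. Let $(\gamma_k)_{k\in\Z}$ be the periodic repetition of
\[
(B_K,2^{K+1},2^{K+2},\dots,G).
\]
One period has sum at most $4G$ and length at least $G/2$. Also, $\gamma_{k+1}\le2\gamma_k$ for all $k$.

Consider consecutive steps with sum $T$ and maximum $\gamma^*=2^r<G$. They lie in a copy of $(B_r,B_r)$ if $r<K$, and in a copy of $(B_K,2^{K+1},\dots,2^r)$ otherwise. Therefore
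\begin{equation}\label{eq:sum}
T\le4K\gamma^*\ \text{ if }\gamma^*<G,\qquad\text{and}\qquad\min\{T,4G\}\le4K\gamma^*\ \text{ in all cases}.
\end{equation}
Define
\[
P(k)=\{l<k:\ \gamma_l>\gamma_s\text{ for all }l<s<k\}.
\]
This set contains $k-1$. Its elements have distinct step sizes, so $|P(k)|\le1+\log_2G\le2K$. For fixed $l$, the indices $k$ with $l\in P(k)$ form an interval $(l,l']$, where $l'$ is the first later index with $\gamma_{l'}\ge\gamma_l$. By \eqref{eq:sum}, their step sizes sum to at most $2K\gamma_l+2\gamma_l\le4K\gamma_l$. Thus the numbers
\[
b_{kl}=\frac1{\gamma_l}\left(a\,\ind[l\in P(k)]+\tfrac1{16}\ind[l=k-1]\right)
\quad\text{satisfy}\quad\sum_k\gamma_kb_{kl}\le4Ka+\tfrac18\le\tfrac15.
\]

\emph{Step 2: the data.}
Let $\tau_0=0$, $\tau_{k+1}=\tau_k+\gamma_k$ and $\xi_k=e^{-\nu\tau_k}$. Define vectors with coordinates indexed by $\Z$ as follows. For $l<k$, set
\[
x_k(l)=\gamma_l\xi_l\prod_{l<s<k}\bigl(1-\gamma_s(\lambda+b_{sl})\bigr),\qquad g_k(l)=(\lambda+b_{kl})x_k(l).
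\]
Set $g_k(k)=-\xi_k$, and let all other coordinates be zero. Then $\bx_{k+1}=\bx_k-\gamma_k\bg_k$. Finally, put $f_k=\epsilon\sum_{s\ge k}\gamma_s\norm{\bg_s}^2$, so that \eqref{eq:A1} holds with equality.

Every factor in the product lies in $[1/2,1]$. Since $e^{-2y}\le1-y\le e^{-y}$ on $[0,1/2]$,
\begin{equation}\label{eq:coord}
\tfrac12\gamma_l\xi_le^{-2\lambda(\tau_k-\tau_l)}\le x_k(l)\le2\gamma_l\xi_le^{-\lambda(\tau_k-\tau_l)}\qquad(l<k).
\end{equation}
If $l\in P(k)$, then $[l,k)$ is at most one period long, so $\tau_k-\tau_l\le4G$. Using $\prod(1-y_s)\ge1-\sum y_s$, we get
\begin{equation}\label{eq:record}
\xi_l^2\le2\xi_k^2,\qquad\tfrac34\gamma_l\xi_k\le x_k(l)\le\gamma_l\xi_l\qquad(l\in P(k)).
\end{equation}

The ratio $Q_k=\norm{\bx_k}^2/\xi_k^2$ is periodic in $k$, and
\begin{equation}\label{eq:Q}
cG\le\lambda Q_k\le3G.
\end{equation}
For the upper bound, \eqref{eq:coord} and comparison with an integral give
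\[
Q_k\le4G\sum_{l<k}\gamma_le^{-2(\lambda-\nu)(\tau_k-\tau_l)}\le\frac{2G}{\lambda-\nu}.
\]
For the lower bound, at least $1/(8\lambda G)$ indices $l<k$ have $\gamma_l=G$ and $\tau_k-\tau_l\le1/\lambda$. By \eqref{eq:coord}, each contributes at least $cG^2$ to $Q_k$.

All the vectors therefore lie in $\ell^2(\Z)$. By \eqref{eq:record} and \eqref{eq:Q},
\[
\xi_k^2\le\norm{\bg_k}^2\le\xi_k^2\left(1+3\left(3\lambda G+4Ka^2+\tfrac1{128}\right)\right)\le2\xi_k^2.
\]

\emph{Step 3: differences.}
Fix $i<j$, and put $T=\tau_j-\tau_i$, $\psi=\min\{1,\lambda T\}$ and $\gamma^*=\max_{i\le s<j}\gamma_s$. The difference $f_i-f_j$ is within a constant factor of $\epsilon\int_{\tau_i}^{\tau_j}e^{-2\nu t}\,dt$. Since $\epsilon/\nu=\theta G$,
\begin{equation}\label{eq:fdiff}
c\theta G\xi_i^2\min\{1,\nu T\}\le f_i-f_j\le C\theta G\xi_i^2\min\{1,\nu T\}.
\end{equation}
If $l<i\le s$ and $l\in P(s)$, then $l\in P(i)$. Hence for $l<i$,
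\begin{equation}\label{eq:old}
(1-e^{-\lambda T})x_i(l)\le x_i(l)-x_j(l)\le\lambda Tx_i(l)+\xi_l\left(aT\,\ind[l\in P(i)]+\tfrac{\gamma_i}{16}\ind[l=i-1]\right).
\end{equation}
We claim that
\begin{equation}\label{eq:diff}
\norm{\bg_i-\bg_j}^2+\lambda\norm{\bx_i-\bx_j}^2\le C\xi_i^2(1+G\psi).
\end{equation}
The first term is at most $8\xi_i^2$. If $\lambda T\ge1$, \eqref{eq:Q} bounds the second. If $\lambda T<1$, we bound the coordinates in $[i,j)$ by $\gamma_l\xi_l$ and the earlier ones by \eqref{eq:old}. Since $Ka^2=\lambda G$, this gives
\[
\norm{\bx_i-\bx_j}^2\le\xi_i^2\left(GT+3\left(3\lambda GT^2+4Ka^2T^2+\gamma_i^2\right)\right)\le CGT\xi_i^2,
\]
which proves \eqref{eq:diff}.

Similarly, \eqref{eq:record}, \eqref{eq:Q} and \eqref{eq:old} give $\bx_i^\top(\bx_i-\bx_j)\le(3+4Ka+\frac18)GT\xi_i^2$. As $\norm{\bx_j}^2\ge\norm{\bx_i}^2-2\bx_i^\top(\bx_i-\bx_j)$ and $\xi_j\le\xi_i$, we get $Q_j\ge Q_i-CGT$. By periodicity,
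\begin{equation}\label{eq:Qdiff}
Q_j\ge Q_i-CG\min\{T,4G\}.
\end{equation}

\emph{Step 4: the interpolation inequalities.}
First consider the gradient at the earlier point. By \eqref{eq:coord}, \eqref{eq:Q} and \eqref{eq:old},
\[
\bg_i^\top(\bx_i-\bx_j)\ge\xi_ix_j(i)+\lambda(1-e^{-\lambda T})\norm{\bx_i}^2\ge c\xi_i^2(e^{-2\lambda T}+G\psi).
\]
The last expression is at least $c\xi_i^2(1+G\psi)$, while $f_i-f_j\le C\theta G\psi\xi_i^2$ by \eqref{eq:fdiff}. So for small $\theta$,
\begin{equation}\label{eq:forward}
f_j-f_i+\bg_i^\top(\bx_i-\bx_j)\ge c\xi_i^2(1+G\psi).
\end{equation}

For the gradient at the later point, write $\bg_j^\top(\bx_j-\bx_i)=X_1+X_2-X_3$, where
\[
X_1=\lambda\bx_j^\top(\bx_j-\bx_i),\quad X_2=\sum_{i\le l<j}b_{jl}x_j(l)^2,\quad X_3=\sum_{l<i}b_{jl}x_j(l)\bigl(x_i(l)-x_j(l)\bigr).
\]
By \eqref{eq:old} and $\nu\le\lambda/4$, we have $\bx_i^\top\bx_j\le e^{-\lambda T}\norm{\bx_i}^2\le e^{-\lambda T/2}Q_i\xi_j^2$. Using \eqref{eq:sum}, \eqref{eq:Q}, \eqref{eq:Qdiff} and $K\lambda G=\theta a$, we get
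\[
X_1\ge\lambda\xi_j^2\left(Q_j-e^{-\lambda T/2}Q_i\right)\ge\xi_j^2(cG\psi-C\theta a\gamma^*).
\]
Both $j-1$ and the last index in $[i,j)$ with step size $\gamma^*$ belong to $P(j)$. So \eqref{eq:record} gives
\[
X_2\ge\tfrac9{16}\xi_j^2\left(a\gamma^*+\tfrac1{16}\right).
\]
Only indices $l\in P(j)$ with $l<i$ contribute to $X_3$. If there is one, then $\gamma^*<G$, and so $T\le4K\gamma^*$. For such $l$ we have $b_{jl}x_j(l)\le a\xi_l$ and $\lambda x_i(l)\le a\xi_l$. By \eqref{eq:record} and \eqref{eq:old},
\[
X_3\le2a\xi_j^2\left(4KaT+\tfrac{\gamma^*}{16}\right)\le\left(32\theta+\tfrac18\right)a\gamma^*\xi_j^2.
\]
The final bound is trivial if there is no such index. For small $\theta$, the term $\frac9{16}a\gamma^*$ absorbs both losses, and
\begin{equation}\label{eq:back}
\bg_j^\top(\bx_j-\bx_i)\ge c\xi_j^2(1+G\psi).
\end{equation}
Taking $j=i+1$ shows that $\bg_{i+1}^\top\bg_i<0$. If $\nu T\le1$, then $\xi_j\ge\xi_i/e$. If $\nu T>1$, then $f_i-f_j\ge c\theta G\xi_i^2$ by \eqref{eq:fdiff}. In both cases \eqref{eq:back} gives
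\begin{equation}\label{eq:backward}
f_i-f_j+\bg_j^\top(\bx_j-\bx_i)\ge c\theta\xi_i^2(1+G\psi).
\end{equation}

\emph{Step 5: conclusion.}
Fix $\theta$ small enough for Step 4. By \eqref{eq:diff}, \eqref{eq:forward} and \eqref{eq:backward}, there is a universal $c_*\in(0,1]$ such that, for all $i$ and $j$ in either order,
\[
f_j-f_i+\bg_i^\top(\bx_i-\bx_j)\ge c_*\left(\norm{\bg_i-\bg_j}^2+\lambda\norm{\bx_i-\bx_j}^2\right).
\]
Letting either index tend to infinity extends this to the triple $(\bx_*,f_*,\bg_*)=(0,0,0)$.

Let $C_*=4/(c_*\theta)^2$. For large $\kappa$, choose the largest $K$ with $C_*K^42^K\le\kappa$. Then $2\le K\le\log_2\kappa$ and $\kappa\le CK^3G$. Our assumption $\epsilon K^3\le\theta^3/4$ holds if $c_0$ is small. Put $L=2/c_*$ and $\mu=L/\kappa$, so that $\mu\le c_*\lambda$ and $L\ge3\mu$.

For each $N$, the vectors with indices $0,\dots,N$ span a finite-dimensional space. By Theorem~\ref{thm:interp}, these triples and $(0,0,0)$ are interpolated by a function in $\F$ on that space. Its minimum value is $0$, and equality in \eqref{eq:A1} implies \eqref{eq:A2}. Letting $j\to\infty$ in \eqref{eq:fdiff} gives $W_N\ge f_N/f_0\ge ce^{-2\nu\tau_N}$. The mean step size over a period is at most $8$, so
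\[
t_\infty\ge e^{-16\nu}\ge1-C\epsilon K^3/\kappa.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
If $\beta>0$ and $\epsilon\le3/4$, then $W_N\ge(1-CR)_+^N$ for all $N\ge1$.
\end{theorem}

\begin{proof}
It suffices to show $1-t_\infty\le CR$. We may assume $c_0\le1/52$. If $\omega=1/\eta$ or $\omega>c_0$, use Proposition~\ref{prop:quad}(a). If $\omega=\epsilon/\delta^2\le c_0$, use Proposition~\ref{prop:quad}(b).

The remaining case is $\omega=\epsilon\log^3(2\kappa)\le c_0$. If $\delta\ge1/2$, then $\epsilon/\delta^2\le4\epsilon\le13\omega\le1/4$, and Proposition~\ref{prop:quad}(b) applies again. If $\delta<1/2$ and $\kappa\ge\kappa_0$, use Proposition~\ref{prop:log}. If $\delta<1/2$ and $\kappa<\kappa_0$, the noiseless step $2(1-\epsilon)/L$ on $Lz^2/2$ gives $1-t_\infty\le4\epsilon\le CR$.
\end{proof}

\subsection{The Wolfe Conditions}

For $\bd_k=-\bg_k$ and $0<c_1<c_2<1$, the Wolfe conditions are
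\[
f_{k+1}\le f_k-c_1\gamma_k\norm{\bg_k}^2,\qquad\bg_{k+1}^\top\bg_k\le c_2\norm{\bg_k}^2.
\]
Define $W_N'$ and $t_\infty'$ as before, with these conditions in place of \eqref{eq:A1}--\eqref{eq:A2}. The second condition and $L$-smoothness give $(1-c_2)\norm{\bg_k}^2\le(\bg_k-\bg_{k+1})^\top\bg_k\le L\gamma_k\norm{\bg_k}^2$. Hence $\gamma_k\ge(1-c_2)/L$ whenever $\bg_k\ne0$.

\begin{theorem}\label{thm:wolfe}
Let $R'=\min\{1-c_2,\,c_1\log^3(2\kappa)\}/\kappa$. Then $W_N'\le2\exp(-cR'N)$ for all $N$. If $c_1\le3/4$, then also $W_N'\ge(1-CR')_+^N$. For fixed $c_1$ and $c_2$,
\[
\liminf_{\kappa\to\infty}\ \kappa(1-t_\infty')\ge2(1-c_2).
\]
\end{theorem}

\begin{proof}
Take $\epsilon=c_1$ and $h=1/(2L)$. If $\gamma_k<h$, then \eqref{eq:descent} gives $D_k\ge(1-c_2)h\norm{\bg_k}^2$. Otherwise $D_k\ge c_1h\norm{\bg_k}^2$. With \eqref{eq:basic}, these inequalities prove the upper bound for $\kappa<\kappa_1$. They also give \eqref{eq:short} with $\Lambda=1/(1-c_2)$, so Theorem~\ref{thm:general} proves it for $\kappa\ge\kappa_1$. For the limit, take $h=(1-c_2)/L$ and $\Lambda=0$, and argue as for \eqref{eq:limit}.

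On a quadratic, the Wolfe conditions accept exactly the same steps as the Armijo rule with $\epsilon=c_1$ and $\eta=2(1-c_1)/(1-c_2)$. If $c_1\le3/4$, then $1/\eta\le2(1-c_2)$. The runs of Proposition~\ref{prop:log} also satisfy the Wolfe conditions, because $\bg_{k+1}^\top\bg_k<0$. So the proof of Theorem~\ref{thm:lower} with $\delta=0$ gives the lower bound.
\end{proof}

The corresponding constant in \cite{TVT} is $2c_1(1-c_2)$, so the sufficient decrease parameter again disappears in the limit.

\section{Conclusions and Future Work}\label{sec:conc}

We have determined the worst-case complexity of GD with the Armijo rule up to universal constants, jointly in $\kappa$, $\delta$, $\epsilon$ and $\eta$, when $\epsilon(1+\delta)\le3/4$ and $\kappa$ exceeds a universal constant. The costs of coarse backtracking and of a weak decrease test add rather than multiply. With exact gradients, the second cost is of lower order as $\kappa\to\infty$, although only by a factor $\log^3\kappa$. With a fixed level of noise it remains of order $\kappa/\epsilon$.

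Some questions are left open. Our two bounds differ by the factor $\beta$ as $\epsilon$ approaches $1/(1+\delta)$, and we do not claim that the constant in \eqref{eq:limit} is the best possible. The lower bounds allow any acceptable step, so a particular backtracking routine may do better. Finally, Proposition~\ref{prop:log} uses a dimension that grows with $N$, and we do not know the correct rate in a fixed dimension.

\end{document}
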